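# Rank Deficiency without Noise: Large-Step Gradient Descent in Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Varre, Sagitova and Flammarion showed that gradient flow on a two-layer linear network conserves a determinant of the parameters, while label noise and discrete steps shrink it. We study how many singular values discrete steps alone can remove. For every input dimension $p\ge2$, we construct an open set of scalar least-squares problems and initializations on which full-batch gradient descent with a constant step size converges exponentially to *rank one*. The set includes an initialization with equal singular values.

We also prove two lower bounds for trajectories that have full rank at all finite times. Convergence to a cycle of period $N$, with $k$ outputs and an output layer of rank $k$, removes at most $(N-1)k$ singular values at an exponential rate. For $k=1$ and $2\le N\le p+1$, smooth convex losses attain this bound. For whitened least squares, bounded trajectories with bounded step sizes remove no spurious input direction at an exponential rate, provided their singular values have finite Lyapunov exponents.

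## 1 Introduction

Trained networks often have simpler weights than their size and initialization would suggest. A common explanation is the noise of stochastic gradient methods. Varre et al. [2024] made this precise for two-layer linear networks. They stack both layers in a matrix $\Theta$ and show that $\det(\Theta^\top\Theta)$ is constant under gradient flow but decays exponentially under label noise.

Their Lemma 6.1 shows that a discrete gradient step also shrinks the determinant. They suggest that catapults [Lewkowycz et al., 2020] and the edge of stability [Cohen et al., 2021] may therefore simplify the network too. A vanishing determinant, however, accounts for only one singular value. This leads to our question:

*How much rank can gradient descent remove without any noise?*

We consider full-batch gradient descent (GD) with $p$ inputs and $k$ outputs. Our contributions are as follows.

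- In Section 4, we prove two lower bounds for trajectories of full rank. The first limits the number of exponentially vanishing singular values to $(N-1)k$ when GD converges to an $N$-cycle whose output layer has rank $k$. The second concerns bounded trajectories on whitened data. It excludes exponential decay of spurious directions whenever the singular values have finite Lyapunov exponents, and it allows chaos and bounded step-size schedules.
- In Section 5, we construct scalar least-squares problems on which constant-step GD removes all singular values but one. The construction is stable under small perturbations of the data, the step size and the initialization.
- In Section 6, we show that the bound $N-1$ is exact for scalar outputs and smooth convex losses.

## 2 Related Work

**Noise and rank.** Noise attracts SGD to simpler subnetworks [Chen et al., 2023] and induces a slow drift along the manifold of minimizers [Li et al., 2022]. The closest work to ours is Varre et al. [2024], whose block notation we use. Stéphanovitch and Stromme [2026] prove that label noise recovers a low-rank matrix from large initializations where small-step GD fails. Zhang and Peyré [2026] show that sufficiently small steps preserve the rank in the limit.

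**Large step sizes.** Large steps balance the two layers [Wang et al., 2022]. Beyond the stability threshold they produce oscillations that contract the imbalance [Chen and Bruna, 2023, Ghosh et al., 2025, Hofmann, 2026]. Litman [2026] and MacDonald and Vidal [2026] study the dynamics near this threshold. Scalar factorization leads to a cubic map with period doubling and chaos [Chen et al., 2024, Liang and Montúfar, 2025], and we use that map as a driver. Kong and Tao [2020] show that deterministic GD can imitate noise on multiscale objectives. We know of no earlier proof that GD on a square loss, without noise or regularization, takes an open set of full-rank linear networks to rank one in arbitrary dimension.

**Frozen subspaces.** For whitened data and orthogonal initialization, Yaras et al. [2023] show that GD changes each layer only on a subspace of dimension $2k$. Theorem 4.2 has a weaker conclusion but requires no special initialization.

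**Tools.** We use the regularity criterion of Kaimanovich [1989]. Our Lyapunov function follows the idea of hypocoercivity [Villani, 2009], in which damping along one direction is spread by a rotation. The cycle in Section 6 resembles herding [Welling, 2009].

## 3 Linear networks and discrete-time gradient method

**Parameterization.** The network has weights $W_1\in\mathbb R^{p\times l}$ and $W_2\in\mathbb R^{l\times k}$, with $l\ge p+k$. Its predictor is $\beta=W_1W_2$. We write $\Theta=[W_1^\top\mid W_2]$ and denote singular values by $\sigma_1\ge\sigma_2\ge\cdots$.

**Train loss.** The loss is a $C^1$ function $\widehat{\mathcal L}(\beta)$, and $R=-\nabla\widehat{\mathcal L}(\beta)$ is the residual. For the square loss $\frac12\|X\beta-Y\|^2$, we have $R=X^\top Y-H\beta$ with $H=X^\top X$.

**Gradient descent.** With step sizes $\eta_t>0$, the iterates satisfy

$$\Theta_{t+1}=\Theta_t(I+\eta_tJ_t),\qquad J_t=\begin{bmatrix}0&R_t\\R_t^\top&0\end{bmatrix}.\tag{3.1}$$

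The predictor is a block of the Gram matrix $M=\Theta^\top\Theta$. Hence $M$ follows a closed recursion that does not depend on the width. The identity behind Lemma 6.1 of Varre et al. [2024] is

$$\det M_{t+1}=\det(I_k-\eta_t^2R_t^\top R_t)^2\,\det M_t.$$

**Full-rank trajectories.** A trajectory has *full rank* if $\det M_t\neq0$ at every finite time. For the square loss and any fixed schedule, this holds for almost every initialization. Indeed, $\det M_t$ is a polynomial in $\Theta_0$, and it is nonzero when $\Theta_0$ is a global minimizer of rank $p+k$.

## 4 Lower bounds on the rank

### 4.1 Cycles

Our first result relates the loss of rank to the period of the oscillation.

**Theorem 4.1.** *Consider a full-rank trajectory for any $C^1$ loss, with constant or $N$-periodic step sizes. Suppose that $\Theta_{Nj}\to\Theta^*$ as $j\to\infty$ and that $W_2^*$ has rank $k$. Then*

$$\tfrac1t\log\sigma_i(\Theta_t)\to0\qquad\text{for all } i\le p+k-(N-1)k.$$

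*If the convergence is exponentially fast, then $\operatorname{rank}\Theta^*\ge p+k-(N-1)k$.*

The proof is in Appendix B.1. For scalar outputs, the usual period-two oscillation removes at most one singular value exponentially, so the determinant already captures the whole effect. Exponential convergence to a rank-one cycle with a nonzero output layer requires a period of at least $p+1$.

### 4.2 Whitened data

The next result does not assume periodicity.

**Theorem 4.2.** *Consider a bounded full-rank trajectory for the square loss, with any bounded step sizes. Suppose that the exponents $\chi_i=\lim\frac1t\log\sigma_i(\Theta_t)$ exist and are finite for $i\le p+k$. Let $\mathcal E\neq\{0\}$ be a subspace of an eigenspace of $H$ that is orthogonal to the columns of $X^\top Y$. Then*

$$\frac1t\log\min_{v\in\mathcal E,\ |v|=1}|W_1(t)^\top v|\to0.$$

*In particular, if $H=I_p$, at least $p-k$ singular values of $W_1$ have exponent zero.*

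When $H=I_p$, we can take for $\mathcal E$ all the spurious directions, meaning those orthogonal to the target. The proof, in Appendix B.2, shows that a nearly forgotten spurious direction receives almost no residual, and so stops contracting.

**Limitations.** Neither theorem excludes subexponential decay. Theorem 4.2 also says nothing about trajectories whose exponents do not exist.

## 5 Rank collapse without noise

Section 4 suggests looking for long cycles on data with distinct eigenvalues. We take $k=1$, $\eta=1$, and

$$\widehat{\mathcal L}(\beta)=\tfrac12(\beta-\beta^*)^\top H(\beta-\beta^*),\qquad H=\operatorname{diag}(1,h\Lambda),\qquad\beta^*=(\mu,\varepsilon b).\tag{5.1}$$

This is noiseless regression with $X=H^{1/2}$ and $Y=X\beta^*$.

**Theorem 5.1.** *Let $p\ge2$ and $L\ge p$. Fix a diagonal matrix $\Lambda$ of size $p-1$ with distinct positive entries, and a vector $b\in\mathbb R^{p-1}$ with no zero entry. There exist $\mu\in(1.49,1.5)$, $s\in[0.3,0.45]$ and $h,\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$. If*

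$$\Theta_0^\top\Theta_0=\operatorname{diag}(s^2,A_0,s^2),\qquad A_0\succeq0,\quad\operatorname{tr}A_0\le L,$$

*then GD on (5.1) is bounded and, for some $C,c>0$,*

$$\sigma_2(\Theta_t)\le Ce^{-ct},\qquad\liminf_{t\to\infty}\sigma_1(W_1(t))\ge\tfrac14.$$

*The conclusion persists under all sufficiently small perturbations of $H$, $\beta^*$, $\eta$ and $\Theta_0^\top\Theta_0$.*

With $A_0=s^2I$, the network starts with $p+1$ equal singular values and loses $p$ of them. Independent $\mathcal N(0,s^2/l)$ weights therefore collapse with probability tending to one as $l\to\infty$. Since $L$ is arbitrary, the removed singular values can also start far above the surviving one.

**Mechanism.** We outline the proof, which occupies Appendices B.3–B.6. The first input coordinate drives the cubic map $\alpha\mapsto\alpha(1+\mu-\alpha^2)$. We choose $\mu$ so that this map has an attracting cycle with two long phases. In one it rests near the minimizer, and in the other it oscillates with period two.

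The remaining coordinates have a different equilibrium in each phase, so they travel back and forth. Let $A$ be the Gram matrix of their weights outside the dominant hidden direction. To leading order, each round trip decreases $\operatorname{tr}A$ by an amount comparable to $\varepsilon^2b^\top Ab$. This damps the direction $b$ only. Since the entries of $\Lambda$ are distinct, the outward and return paths differ, and the resulting loop rotates the other directions into $b$. The function $\operatorname{tr}((I-\theta\Lambda)A)$, for small $\theta>0$, captures both effects.

**Limitations.** We do not estimate the period, the rate or the size of the open set. The proof uses a long period and a small $\varepsilon$. The loss keeps oscillating, and we do not claim that this collapse is typical.

## 6 Generalization to other losses

Lemma 6.1 of Varre et al. [2024] applies to general losses under the condition $\eta^2\|J_t\|_F^2\le1$. In that setting, Theorem 4.1 is sharp for scalar outputs.

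**Theorem 6.1.** *Let $k=1$ and $2\le N\le p+1$. There exist a smooth convex loss, a constant step size and a nonempty open set of initializations with the following properties. Each trajectory has full rank and satisfies $\eta^2\|J_t\|_F^2\le1$. It converges exponentially to a cycle of period $N$, with $W_2^*\ne0$ and rank exactly $p+1-(N-1)$.*

The loss is a smoothed maximum of $N$ affine functions whose gradients nearly form a regular simplex. GD visits these pieces in turn. The proof is in Appendix B.7.

## 7 Conclusion

Constant-step GD can reduce a full-rank linear network to rank one on a least-squares problem, with no noise. Under the assumptions of Section 4, short cycles and whitened data both obstruct exponential collapse. For scalar outputs, the shortest period that allows complete exponential collapse is exactly $p+1$ among smooth convex losses. The shortest such period for the square loss remains open.

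## References

F. Chen, D. Kunin, A. Yamamura, and S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023.

L. Chen and J. Bruna. Beyond the edge of stability via two-step gradient updates. *ICML*, 2023.

X. Chen, K. Balasubramanian, P. Ghosal, and B. Agrawalla. From stability to chaos: Analyzing gradient descent dynamics in quadratic regression. *TMLR*, 2024.

J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.

A. Ghosh, S. M. Kwon, R. Wang, S. Ravishankar, and Q. Qu. Learning dynamics of deep matrix factorization beyond the edge of stability. *ICLR*, 2025.

T. Hofmann. The map behind the flow: Finite-step gradient descent as a dynamical system. arXiv:2607.04993, 2026.

V. A. Kaimanovich. Lyapunov exponents, symmetric spaces, and a multiplicative ergodic theorem for semisimple Lie groups. *Journal of Soviet Mathematics*, 47, 1989.

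L. Kong and M. Tao. Stochasticity of deterministic gradient descent: Large learning rate for multiscale objective function. *NeurIPS*, 2020.

A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, and G. Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218, 2020.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

S. Liang and G. Montúfar. Gradient descent with large step sizes: Chaos and fractal convergence region. Preprint, 2025.

E. Litman. The origin of edge of stability. arXiv:2604.20446, 2026.

L. E. MacDonald and R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.

A. Stéphanovitch and A. Stromme. Label noise improves implicit regularization in linear networks for matrix sensing. arXiv:2612.13581, 2026.

A. Varre, M. Sagitova, and N. Flammarion. SGD vs GD: Rank deficiency in linear networks. *NeurIPS*, 2024.

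C. Villani. Hypocoercivity. *Memoirs of the AMS*, 202, 2009.

Y. Wang, M. Chen, T. Zhao, and M. Tao. Large learning rate tames homogeneity: Convergence and balancing effect. *ICLR*, 2022.

M. Welling. Herding dynamical weights to learn. *ICML*, 2009.

C. Yaras, P. Wang, W. Hu, Z. Zhu, L. Balzano, and Q. Qu. The law of parsimony in gradient descent for learning deep linear networks. arXiv:2306.01154, 2023.

S. Y. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

## A Notations

We write $G_{t,t'}=(I+\eta_tJ_t)\cdots(I+\eta_{t'-1}J_{t'-1})$, so that $\Theta_{t'}=\Theta_tG_{t,t'}$. A scalar added to a matrix stands for that multiple of the identity. The constants $C,c>0$ may change from line to line.

## B Proofs

### B.1 Proof of Theorem 4.1

By continuity, $\Pi_j=G_{Nj,N(j+1)}$ converges to a matrix $\Pi$ with $\Theta^*\Pi=\Theta^*$. Along the limit cycle, the increments of $W_1$ sum to zero:

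$$\sum_{t=0}^{N-1}\eta_tR_t^*\,W_2^*(t)^\top=0.$$

The matrix $W_2^*(0)^\top$ has a right inverse. Hence the columns of $R_0^*$ lie in the span $\mathcal R$ of the columns of $R_1^*,\dots,R_{N-1}^*$, and $\dim\mathcal R\le(N-1)k$.

The matrix $\Pi$ fixes every row vector $(v^\top,0)$ with $v\perp\mathcal R$. It also fixes the rows of $\Theta^*$, whose last $k$ coordinates span $\mathbb R^k$. Its fixed space therefore has dimension at least $m=p+k-(N-1)k$. We may assume $m\ge1$.

Split row vectors as $x=x_u+x_s$ along the generalized eigenspaces of $\Pi$ for $|\lambda|\ge1$ and $|\lambda|<1$. For small $\epsilon>0$, choose norms on these spaces such that

$$|x_u\Pi|\ge(1-\epsilon)|x_u|,\qquad|x_s\Pi|\le(1-3\epsilon)|x_s|,$$

and put $|x|=\max(|x_u|,|x_s|)$. For $j\ge j_0$ we have $\|\Pi_j-\Pi\|\le\epsilon$. Then $\Pi_j$ preserves the cone $|x_s|\le|x_u|$, and $|x\Pi_j|\ge(1-2\epsilon)|x|$ on this cone.

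The cone contains a subspace of dimension $m$, and the rows of $\Theta_{Nj_0}$ span $\mathbb R^{p+k}$. Thus $\sigma_m(\Theta_{Nj})\ge c(1-2\epsilon)^j$. The factors in (3.1) are bounded, so a similar bound holds at intermediate times. Since $\epsilon$ is arbitrary and the trajectory is bounded, the first claim follows.

If the convergence is exponential and $\sigma_m(\Theta^*)=0$, Weyl's inequality makes $\sigma_m(\Theta_{Nj})$ exponentially small. This contradicts the first claim. ∎

### B.2 Proof of Theorem 4.2

We use the following deterministic result.

**Theorem B.1** (Kaimanovich, 1989). *Let $G_t$ be invertible matrices with $\log\|(G_t^{-1}G_{t+1})^{\pm1}\|=o(t)$. Suppose that $\frac1t\log\sigma_i(G_t)\to\chi_i\in\mathbb R$ for all $i$. Then $G_t=P^tE_t$, where $P$ is positive definite with eigenvalues $e^{\chi_i}$ and $\log\|E_t^{\pm1}\|=o(t)$.*

Take $G_t=G_{0,t}$. It has the same exponents as $\Theta_t$, because $\Theta_0$ is injective. The factors $I+\eta_tJ_t$ are bounded. Their log-determinants are $o(t)$, because $\frac1t\log\det M_t$ converges. Hence Theorem B.1 applies, and $G_{t,t'}=E_t^{-1}P^{t'-t}E_{t'}$. For fixed $\delta>0$ and $t'=t+\lfloor\delta t\rfloor$, this gives

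$$\sigma_i(G_{t,t'})\le e^{\chi_i\delta t+o(t)}.\tag{B.1}$$

All exponents are nonpositive by boundedness. Let $m$ be the number of zero exponents.

Suppose that the conclusion fails. Then there are $c>0$ and infinitely many $t$, each with a unit vector $v\in\mathcal E$ satisfying $|W_1(t)^\top v|\le e^{-ct}$. In particular, $m<p+k$. Writing $Hv=\lambda v$, at every time $i$ we have

$$R_i^\top v=-\lambda W_2(i)^\top W_1(i)^\top v,\qquad W_1(i+1)^\top v=\big(I-\eta_i\lambda W_2(i)W_2(i)^\top\big)W_1(i)^\top v.$$

Thus $|W_1(i)^\top v|+|R_i^\top v|\le C^{i-t+1}e^{-ct}$ for $i\ge t$. Put $\bar v=(v,0)$ and note that

$$\bar v^\top G_{t,t'}-\bar v^\top=\sum_{t\le i<t'}\eta_i\,(0,v^\top R_i)\,G_{i+1,t'}.$$

For small enough $\delta$, both this sum and $\Theta_{t'}\bar v$ are $O(e^{-ct/2})$.

Let $\widehat\Theta_i$ be $\Theta_i$ with the row $\bar v^\top$ appended. Then $\widehat\Theta_tG_{t,t'}=\widehat\Theta_{t'}+O(e^{-ct/2})$. The last row of $\widehat\Theta_{t'}$ is orthogonal to the others up to the same error. With the convention $\sigma_0=1$, we obtain

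$$C\,\sigma_{m+1}(G_{t,t'})\ge\min\{1,\sigma_m(\Theta_{t'})\}-O(e^{-ct/2})=e^{-o(t)}.$$

This contradicts (B.1), since $\chi_{m+1}<0$. For $H=I_p$, take $\mathcal E=\ker(Y^\top X)$ and use the min–max principle. ∎

### B.3 The driving cycle

We now begin the proof of Theorem 5.1. Put $\nu=1+\mu\in[2.49,2.5]$ and $f(\alpha)=\alpha(\nu-\alpha^2)$. In the variable $x=\alpha^2$, this map is $F(x)=x(\nu-x)^2$.

The map $f$ fixes $\sqrt\mu$. It also has a two-cycle $0<\alpha_-<\alpha_+$, determined by

$$\alpha_-\alpha_+=1,\qquad\alpha_-^2+\alpha_+^2=\nu.\tag{B.2}$$

Define $I_-=[0.3,0.6]$, $I_+=[1.485,2.14]$, $I_0=[1.25,1.85]$ and $\vartheta=0.9$.

**Lemma B.2.** *For every large $n$, there is $\nu\in(2.49,2.5)$ for which $f$ has a cycle $(\alpha_t)$ of period $N=3n+4$ through its critical point, with all $\alpha_t\ge0.26$. With an absolute constant $C$:*

*(a) For $0\le t\le2n$, we have $\alpha_t^2\in I_\mp$ and $|\alpha_t-\alpha_\mp|\le C\vartheta^{2n-t}$, with the minus sign for even $t$.*

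*(b) For $2n<t\le N$, we have $|\alpha_t-\sqrt\mu|\le C\vartheta^{N-t}$.*

*Proof.* Evaluating $F$ at the endpoints gives, for all $\nu$ in our range,

$$F(I_0)\supset I_0\cup\{\nu/3\},\qquad F(I_-)\supset I_+,\qquad F(I_+)\supset I_-.$$

Moreover, $|f'(\alpha)|=|\nu-3\alpha^2|$ is at least $1.25$, $0.69$ and $1.95$ for $\alpha^2$ in $I_0$, $I_-$ and $I_+$, respectively.

Let $\phi_0,\phi_-,\phi_+$ be the inverse branches of $F$ with values in these intervals. In the variable $\alpha$, the map $\phi_0$ contracts by a factor $0.8$, and $\phi_-\phi_+$ contracts by a factor $0.75$. Their fixed points are $\mu$ and $\alpha_-^2$. Since $\mu$ is interior to $I_+$, the point

$$x_n(\nu)=(\phi_-\phi_+)^n\,\phi_-\,\phi_0^n(\nu/3)$$

is defined for large $n$. It is continuous in $\nu$ and converges uniformly to $\alpha_-^2\in[0.5,0.504]$.

Direct evaluation gives $F^3(\nu/3)>0.53$ at $\nu=2.49$ and $F^3(\nu/3)<0.47$ at $\nu=2.5$. Hence $F^3(\nu/3)=x_n(\nu)$ for some intermediate $\nu$. The orbit of $\alpha_0=\sqrt{x_n(\nu)}$ reaches the critical point at time $3n+1$ and closes three steps later. The contractions give (a) and (b). The smallest value of $\alpha_t^2$ is $F^2(\nu/3)>0.07$. ∎

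We call the range in (a) the *oscillating phase* and the range in (b) the *resting phase*. Put

$$g_t=\mu-\alpha_t^2,\qquad\pi_{i,t}=\prod_{i\le j<t}(1-g_j).$$

We have $|1-g_t|\le0.2$ on $I_-$ and $|1-g_t|\le1.65$ on $I_+$. Together with (b), this gives

$$|\pi_{i,t}|\le C\vartheta^{t-i}\quad(0\le i\le t\le2n+1),\qquad|\pi_{i,t}-1|\le C\vartheta^{N-t}\quad(2n<i\le t\le N).\tag{B.3}$$

### B.4 The effect of one period

**Coordinates.** Write $a=W_2$. Let $w^\top$ be the first row of $W_1$ and let $V$ hold the other rows. Put $u=(a+w)/2$ and $z=(a-w)/2$. A GD step on (5.1) reads

$$u^+=(1+g)u+\tfrac12V^\top\rho,\qquad z^+=(1-g)z+\tfrac12V^\top\rho,\qquad V^+=V+\rho\,a^\top,\tag{B.4}$$

where $g=\mu-|u|^2+|z|^2$ and $\rho=h\Lambda(\varepsilon b-Va)$. When $u\ne0$, the following are smooth coordinates for the symmetric matrix $M$:

$$\alpha=|u|,\qquad\omega=\langle z,u\rangle/\alpha,\qquad S=Vu/\alpha,$$
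$$\zeta=|z|^2-\omega^2,\qquad Z=Vz-\omega S,\qquad A=VV^\top-SS^\top.$$

The matrix $M$ has rank one exactly when $(\zeta,Z,A)=0$. Projecting the hidden space onto $u^\perp$ gives

$$\sigma_2(\Theta)^2\le\operatorname{tr}A+2\zeta.\tag{B.5}$$

**Expansion.** If $\varepsilon=0$, $\alpha=\alpha_0$ and $(\omega,S,Z,\zeta)=0$, then $\alpha$ follows the cycle and $A$ is constant. We expand around this solution in $(\alpha-\alpha_t,\omega,S,Z,\zeta,\varepsilon)$, without assuming that $A$ is small.

To first order, (B.4) multiplies $\omega$ by $1-g_t$ and $\zeta$ by $(1-g_t)^2$. It maps $\alpha-\alpha_t$ to $f'(\alpha_t)(\alpha-\alpha_t)+\alpha_t\zeta$. The remaining variables satisfy

$$\begin{aligned}\rho_t&=h\Lambda(\varepsilon b-\alpha_tS_t-Z_t),\\ S_{t+1}&=S_t+\Big(\alpha_t+\frac{A}{2\alpha_{t+1}}\Big)\rho_t,\\ Z_{t+1}&=(1-g_t)Z_t+\tfrac12A\rho_t.\end{aligned}\tag{B.6}$$

The increment of $VV^\top$ is exactly $\rho(Va)^\top+(Va)\rho^\top+|a|^2\rho\rho^\top$. Subtracting the increment of $SS^\top$ shows that $A$ does not move to first order. Its second-order increment is

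$$\rho_tZ_t^\top+Z_t\rho_t^\top-\frac{\bar S_t\rho_t^\top A+A\rho_t\bar S_t^\top}{2\alpha_{t+1}},\qquad\bar S_t=\tfrac12(S_t+\alpha_t\rho_t+S_{t+1}).\tag{B.7}$$

Let $\mathcal K=\{A\succeq0:\operatorname{tr}A\le2L+4\}$, and use the norm $\max(|S|,|Z|)$ on pairs $(S,Z)$.

**Lemma B.3.** *There exist $n$, $h<1/\|\Lambda\|$, $c>0$ and a matrix $\frac12I\preceq D\preceq I$ such that, for all $A\in\mathcal K$:*

*(a) $|\pi_{0,N}|\le\frac14$, and the period map of (B.6) with $\varepsilon=0$ has norm at most $\frac14$.*

*(b) The sum $Q(A)$ of (B.7) over one period, along the unique periodic solution of (B.6) with $\varepsilon=1$, satisfies $\operatorname{tr}(DQ(A))\le-c\operatorname{tr}A$.*

*Proof.* Set

$$B_0=\mu+A,\quad B_1=1+A/2,\quad\gamma_0=\mu^{-1/2},\quad\gamma_1=\sqrt{\nu+2}/\nu,\quad\kappa=\gamma_1-\gamma_0.$$

In our range of $\nu$, we have $\gamma_0,\gamma_1\in[0.81,0.86]$ and $\kappa\in[0.02,0.04]$. All estimates below are uniform in $\nu$ and in $A\in\mathcal K$.

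**Step 1: averaging.** Fix $T\ge1$, take $n=\lceil T/h\rceil$, and let $h\to0$. For bounded initial values and $\varepsilon\in\{0,1\}$, (B.3) and Grönwall's inequality give $S_t,Z_t=O_T(1)$ and $\rho_t=O_T(h)$ over one period.

In the oscillating phase, (B.3) gives $Z_t=O_T(h+\vartheta^t)$. By (B.2), two steps give

$$S_{t+2}-S_t=h\nu B_1\Lambda(\varepsilon\gamma_1b-S_t)+O_T\big(h^2+h\vartheta^t+h\vartheta^{2n-t}\big).$$

In the resting phase, put $\xi_t=\sum_{2n<i<t}\rho_i$. Then

$$Z_t=\tfrac12A\xi_t+O_T(h+\vartheta^{N-t}),\qquad S_t=S_{2n}+\gamma_0(\mu+A/2)\xi_t+O_T(h),$$

and therefore

$$\xi_{t+1}-\xi_t=h\Lambda(\varepsilon b-\sqrt\mu\,S_{2n}-B_0\xi_t)+O_T\big(h^2+h\vartheta^{N-t}\big).$$

In each phase the errors in the increments sum to $O_T(h)$. The two recursions thus follow the corresponding linear differential equations for time $T$, up to $O_T(h)$.

These equations are uniformly exponentially stable. Indeed, $B_i\succeq I$, and solutions of $\dot y=-B_i\Lambda y$ satisfy

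$$\frac{\mathrm d}{\mathrm d\tau}\,y^\top\Lambda y=-2(\Lambda y)^\top B_i(\Lambda y).\tag{B.8}$$

For $\varepsilon=0$, it follows that $|S_{2n}|$ and $\sum_{2n<t<N}|\rho_t|$ are $O(e^{-cT})+O_T(h)$. So are $|S_N|$ and $|Z_N|$. Together with (B.3), this proves (a) for large $T$ and then small $h$. For $\varepsilon=1$, the same estimates bound the periodic solution independently of $T$ when $h$ is small.

As $h\to0$ and then $T\to\infty$, the periodic solution approaches the following loop. Put

$$b'=(\mu+A/2)B_0^{-1}b,\qquad y_0(\tau)=e^{-\tau B_0\Lambda}b,\qquad y_1(\tau)=e^{-\tau B_1\Lambda}b'.$$

In the resting phase,

$$\varphi:=\sqrt\mu\,\gamma_1b+B_0\xi=b+\sqrt\mu\,\kappa\,y_0,\qquad S=\gamma_1b+\gamma_0(\mu+A/2)\xi,$$

so $S$ moves from $\gamma_1b$ to $\gamma_1b-\kappa b'$. In the oscillating phase, after rescaling time by $\nu$, it returns along $S=\gamma_1b-\kappa y_1$.

We need the error in $Q(A)$ to be proportional to $A$. Let $U_t$ be the periodic solution of $U_{t+1}=(1-g_t)U_t+\rho_t$. By uniqueness, $Z_t=\frac12AU_t$. Hence

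$$Q(A)=KA+AK^\top,\qquad K=\frac12\sum_{t<N}\Big(\rho_tU_t^\top-\frac{\bar S_t\rho_t^\top}{\alpha_{t+1}}\Big).\tag{B.9}$$

As above, $U_t=O_T(h+\vartheta^t)$ while oscillating, and $U_t=\xi_t+O_T(h+\vartheta^{N-t})$ while resting. Therefore $K$ converges uniformly to

$$K_\infty=\frac12\int_{\rm rest}\big(\mathrm d\xi\,\xi^\top-\gamma_0S\,\mathrm d\xi^\top\big)-\frac12\int_{\rm osc}S\,\mathrm dS^\top B_1^{-1}.$$

It suffices to prove (b) for $Q_\infty=K_\infty A+AK_\infty^\top$. Adding $\oint\mathrm d(SS^\top)=0$ gives

$$Q_\infty=\int_{\rm rest}\big(\mathrm d\xi\,\varphi^\top+\varphi\,\mathrm d\xi^\top\big)+\int_{\rm osc}\big(B_1^{-1}\mathrm dS\,S^\top+S\,\mathrm dS^\top B_1^{-1}\big).\tag{B.10}$$

**Step 2: damping along $b$.** Since $\mathrm d\xi=B_0^{-1}\mathrm d\varphi$, the traces of the integrands in (B.10) are $\mathrm d(\varphi^\top B_0^{-1}\varphi)$ and $\mathrm d(S^\top B_1^{-1}S)$. Thus $\operatorname{tr}Q_\infty=b^\top\psi(A)b$. With $r=(\mu+\lambda/2)/(\mu+\lambda)\le1$, the function $\psi$ is

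$$\psi(\lambda)=\frac{1-\mu\gamma_1^2}{\mu+\lambda}+\frac{\gamma_1^2-(\gamma_1-\kappa r)^2}{1+\lambda/2}=-\frac{\kappa\lambda\,\big[(\mu-1)(\gamma_0+\gamma_1)-\kappa r\big]}{(\mu+\lambda)(2+\lambda)}.$$

The bracket exceeds $0.7$, so

$$\operatorname{tr}Q_\infty\le-c_1\,b^\top Ab.\tag{B.11}$$

**Step 3: the other directions.** Put $E=\int_0^\infty|A^{1/2}\Lambda y_0|^2\,\mathrm d\tau$. From (B.10),

$$\operatorname{tr}(\Lambda Q_\infty)=-2\sqrt\mu\,\kappa\,b^\top\Lambda B_0^{-1}b-2\mu\kappa^2\!\int_0^\infty\!|\Lambda y_0|^2+2\gamma_1\kappa\,b^\top\Lambda B_1^{-1}b'-2\kappa^2\!\int_0^\infty\!|\Lambda y_1|^2.$$

Integrating (B.8) gives

$$2\mu\int_0^\infty|\Lambda y_0|^2=b^\top\Lambda b-2E,\qquad2\int_0^\infty|\Lambda y_1|^2\le b'^\top\Lambda b'.$$

Each of $\mu B_0^{-1}b$, $b'$ and $B_1^{-1}b'$ equals $b+O(|Ab|)$. After substitution, the coefficient of $b^\top\Lambda b$ is $-2\gamma_0\kappa+2\gamma_1\kappa-2\kappa^2=0$. Hence

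$$\operatorname{tr}(\Lambda Q_\infty)\ge2\kappa^2E-C|Ab|.\tag{B.12}$$

To bound $E$ from below, use Duhamel's formula:

$$e^{-\mu\tau\Lambda}b=y_0(\tau)+\int_0^\tau e^{-\mu(\tau-\tau')\Lambda}A\Lambda y_0(\tau')\,\mathrm d\tau'.$$

It implies $\int_0^1|A^{1/2}\Lambda e^{-\mu\tau\Lambda}b|^2\,\mathrm d\tau\le CE$. The coordinates of $\Lambda e^{-\mu\tau\Lambda}b$ are nonzero multiples of distinct exponentials, so their Gram matrix on $[0,1]$ is positive definite. Thus $E\ge c\operatorname{tr}A$.

Finally, $|Ab|^2\le(\operatorname{tr}A)\,b^\top Ab$. For $D=I-\theta\Lambda$, (B.11) and (B.12) give

$$\operatorname{tr}(DQ_\infty)\le-c_1b^\top Ab-\theta c_2\operatorname{tr}A+\theta C\sqrt{(\operatorname{tr}A)\,b^\top Ab}\le-\tfrac12\theta c_2\operatorname{tr}A$$

when $\theta>0$ is small. We choose $\theta$, then $T$, then $h$. ∎

### B.5 The nonlinear dynamics

Fix $n$ and $h$ as in Lemma B.3. This also fixes $\mu$, and constants may now depend on these choices. Put $q=(\alpha-\alpha_0,\omega,S,Z,\zeta)$. A hat denotes the last two components, so $\hat q=(Z,\zeta)$.

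**Lemma B.4.** *There exist $\delta_0,\varepsilon_1>0$ such that the conclusions of Theorem 5.1 hold whenever $0<\varepsilon<\varepsilon_1$ and some iterate satisfies $|q|<\delta_0$ and $\operatorname{tr}A<L+\frac12$. The same constants work for all nearby $(\mu,\Lambda,b)$.*

*Proof.* Let a superscript $+$ now denote the value after $N$ steps, and put $\delta=|q|+\varepsilon$. Uniformly on $\mathcal K$, Appendix B.4 gives

$$q^+=\mathcal T(A)q+\varepsilon\,\ell(A)+O(\delta^2),\qquad A^+=A+\mathcal Q(A;q,\varepsilon)+O(\delta^3),\tag{B.13}$$

where $\mathcal Q$ is quadratic in $(q,\varepsilon)$.

The block of $\mathcal T$ acting on $(\alpha-\alpha_0,\omega,\zeta)$ is triangular. Its diagonal is $(0,\pi_{0,N},\pi_{0,N}^2)$, because the cycle contains the critical point of $f$. Use the maximum of the norms of the five components of $q$, with a small weight on the first. Then Lemma B.3(a) gives $\|\mathcal T(A)\|\le\frac14$.

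Set $q_*(A)=(I-\mathcal T(A))^{-1}\ell(A)$ and $e=q-\varepsilon q_*(A)$. By construction, $\mathcal Q(A;q_*(A),1)=Q(A)$. Also $|\hat q_*(A)|\le C\|A\|$, since $Z_t=\frac12AU_t$ and $\zeta=0$ on the periodic solution.

**Transient.** For small $\delta_0$ and $\varepsilon$, and as long as $A\in\mathcal K$, (B.13) gives

$$|e^+|\le\tfrac34|e|+C\varepsilon^2,\qquad\|A^+-A\|\le C(|e|^2+\varepsilon^2).$$

After $O(\log(1/\varepsilon))$ periods we have $|e|\le C\varepsilon^2$. By then $A$ has moved by $O(\delta_0^2+\varepsilon^2\log(1/\varepsilon))$, so $\operatorname{tr}A\le L+1$. From then on, $|e|\le C\varepsilon^2$ and $\delta\le C\varepsilon$ as long as $A\in\mathcal K$.

**Errors near rank one.** GD cannot increase the rank, so $(\hat q,A)=0$ implies $(\hat q^+,A^+)=0$. In (B.13), each Taylor term and each remainder of $\hat q^+$ and $A^+$ therefore vanishes when $(\hat q,A)=0$.

A smooth function that is $O(\delta^j)$ and vanishes when $(\hat q,A)=0$ is

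$$O\big(\delta^{j-1}|\hat q|+\delta^j\|A\|\big).$$

This follows from the mean value theorem, applied first in $\hat q$ and then in $A$. For the same reason, the coefficients of $\mathcal T$ that send $(\alpha-\alpha_0,\omega,S)$ to $\hat q$ are $O(\|A\|)$. So are the coefficients of the monomials of $\mathcal Q$ that do not contain $\hat q$.

Using $|e|\le C\varepsilon^2$ and $|\hat q|\le|\hat e|+C\varepsilon\|A\|$, we obtain

$$|\hat e^+|\le\tfrac34|\hat e|+C\varepsilon^2\|A\|,\qquad A^+=A+\varepsilon^2Q(A)+O\big(\varepsilon|\hat e|+\varepsilon^3\|A\|\big).$$

**Contraction.** Lemma B.3(b) now gives

$$\operatorname{tr}(DA^+)\le\operatorname{tr}(DA)-(c\varepsilon^2-C\varepsilon^3)\operatorname{tr}A+C_1\varepsilon|\hat e|.$$

For small $\varepsilon$, the function $\Psi=\operatorname{tr}(DA)+8C_1\varepsilon|\hat e|$ therefore satisfies

$$\Psi^+\le(1-c'\varepsilon^2)\Psi.$$

Since $\operatorname{tr}A\le2\Psi\le2L+3$, the matrix $A$ never leaves $\mathcal K$. Hence $A$, $\hat e$ and $\zeta$ decay exponentially. By (B.5) and the boundedness of the factors in (3.1), so does $\sigma_2(\Theta_t)$. Eventually $q=O(\varepsilon)$ at the start of every period, so $|w|\ge|u|-|z|\ge\frac14$ at all late times.

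**Nearby parameters.** The cycle is attracting, so it persists for nearby $\mu$. The matrices $\mathcal T(A)$ and $K$ in (B.9) depend continuously on $(\mu,\Lambda,b)$, uniformly on $\mathcal K$. Thus $\|\mathcal T\|\le\frac12$ and Lemma B.3(b), with a smaller $c$, hold in a neighbourhood. The argument above needs nothing more, and its constants are locally uniform. ∎

### B.6 Proof of Theorem 5.1

It remains to reach the open set of Lemma B.4. First take $\varepsilon=0$ and $M_0=\operatorname{diag}(s^2,A_0,s^2)$. By (B.4), $\omega$, $S$, $Z$ and $\rho$ stay zero, and $A=A_0$. The pair $(x,\zeta)=(|u|^2,|z|^2)$ follows

$$x^+=x(\nu-x+\zeta)^2,\qquad\zeta^+=\zeta(2-\nu+x-\zeta)^2,\qquad x_0=\zeta_0=s^2/2.$$

We have $x_1=\nu^2s^2/2$ and $\zeta_1\le0.04\,x_1$. So there is an interval of $s$ inside $[0.3,0.45]$ on which $x_1$ ranges over $I_-$ and $\zeta_1\le0.024$. Direct evaluation gives two facts.

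- If $x\in I_-$ and $0\le\zeta\le0.024$, then $\zeta^+\le0.051\,\zeta$. Moreover, $x^+<1.485$ at $x=0.3$, and $x^+>2.14$ at $x=0.6$.
- If $x\in I_+$ and $0\le\zeta\le0.0013$, then $\zeta^+\le2.73\,\zeta$. Moreover, $x^+>0.6$ at $x=1.485$, and $x^+<0.3$ at $x=2.14$.

By induction and the intermediate value theorem, for every $j$ there is a subinterval of $s$ on which $x_{2j+1}$ ranges over $I_-$ and $\zeta_{2j+1}\le0.024\cdot7^{-j}$. Take $j$ large, and choose $s$ such that $x_{2j+1}=\alpha_0^2\in I_-$. This choice does not depend on $A_0$.

The iterate at time $2j+1$ then satisfies the conditions of Lemma B.4. By continuity it still does for small $\varepsilon>0$, uniformly over the compact set of admissible $A_0$.

Finally, consider a nearby problem $(H,\beta^*,\eta)$. The eigenvalues of $H$ are distinct, so a rotation of the inputs close to the identity diagonalizes it. Rescaling $\Theta$ by $\sqrt{\eta H_{11}}$ then restores the form (5.1) with unit step size, the same $h$ and $\varepsilon$, and nearby $(\mu,\Lambda,b)$. Continuity over the first $2j+1$ steps and Lemma B.4 prove the last claim. ∎

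### B.7 Proof of Theorem 6.1

We first take $p=N-1$ and identify $\mathbb R^p$ with $\mathbf 1^\perp\subset\mathbb R^N$. Let $v_t=e_t-\mathbf 1/N$, with indices modulo $N$. Write $J(r)$ for the matrix in (3.1) with residual $r$. We prescribe the residuals $r_t=v_t+\eta\kappa v_1/N$, where $\kappa>0$ is a new parameter, and construct the loss afterwards.

**The product over one period.** Each row of $\Theta$, viewed as a column vector, is multiplied by

$$\Pi=(I+\eta J(r_N))\cdots(I+\eta J(r_1))=I+\eta^2\mathcal G+O(\eta^3),\qquad\mathcal G=\begin{bmatrix}-B&\kappa v_1\\\kappa v_1^\top&-p/2\end{bmatrix}.$$

Here $B=-\sum_{1\le i<t\le N}v_tv_i^\top$, and we used $\sum_tv_t=0$. On $\mathbf 1^\perp$ we have $B=(I-\mathcal C)^{-1}$, where $(\mathcal Cy)_t=y_{t+1}$. In particular, $B+B^\top=I$.

Let $\operatorname{Re}\lambda\ge0$ and $x=\lambda/(1+\lambda)$. Then $\lambda+B$ is invertible and $0<|1-x|^2\le1-|x|^2$. Diagonalizing the shift $\mathcal C$ gives

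$$v_1^\top(\lambda+B)^{-1}v_1=\frac{1-x}N\sum_{z^N=1}\frac{1-z}{1-xz}=\frac{(1-x)(1-x^{N-1})}{1-x^N}.$$

At $\kappa^2=p/2$, the Schur complement formula yields

$$\frac{\det(\lambda-\mathcal G)}{\det(\lambda+B)}=x\left[1+\lambda+\frac p2\Big(1+\frac{x^{N-2}(1-x)^2}{1-x^N}\Big)\right].$$

The inner fraction has modulus at most $|x|^{N-2}(1-|x|^2)/(1-|x|^N)\le1$. The square bracket thus has positive real part. Hence $0$ is a simple eigenvalue of $\mathcal G$, and all other eigenvalues have negative real part. The kernel is spanned by $(w,1)$, where $w=\kappa(e_1-e_N)$.

For general $\kappa$, we have $\det(-\mathcal G)=(p/2-\kappa^2)\det B$. Apply the implicit function theorem to $\det((\Pi-I)/\eta^2)$, which is a polynomial in $(\eta,\kappa)$. For small $\eta$, it gives $\kappa=\sqrt{p/2}+O(\eta)$ such that $\Pi$ has a simple eigenvalue $1$, with eigenvector $(w,1)+O(\eta)$. All other eigenvalues of $\Pi$ lie in the open unit disc. So $\Pi^j$ converges exponentially to a projector of rank one.

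**The loss.** Start a single neuron at this eigenvector and apply the prescribed residuals. Its predictors $\beta_t$ are $N$-periodic, with

$$\beta_{t+1}-\beta_t=\eta(I+ww^\top)v_t+O(\eta^2).$$

The matrix $\Gamma_{ti}=v_t^\top(I+ww^\top)v_i$ has zero row sums. Its off-diagonal entries are $-1/N+w_tw_i\le-1/N$. For $t'\ne t$, summing over the cyclic interval $[t,t')$ gives

$$\langle r_t,\beta_{t'}-\beta_t\rangle=\eta\sum_{i\in[t,t')}\Gamma_{ti}+O(\eta^2)\ge\frac\eta N-O(\eta^2)>0.$$

Consequently, the convex function $\max_t\langle-r_t,\beta-\beta_t\rangle$ is affine near each $\beta_t$, with gradient $-r_t$. Let $\widehat{\mathcal L}$ be its convolution with a sufficiently narrow mollifier. It is smooth and convex, and it has the same local gradients.

The powers of $\Pi$ are bounded. Every initialization close enough to this neuron, padded with zero rows, therefore visits the affine regions in the prescribed order forever. Thus $\Theta_{Nj}=\Theta_0(\Pi^\top)^j$. For small $\eta$, every factor is invertible and $\eta^2\|J_t\|_F^2\le1$. The full-rank initializations in this neighbourhood converge exponentially to rank-one cycles of period $N$ with $W_2^*\neq0$.

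If $p>N-1$, let the loss ignore the extra input coordinates. The corresponding columns of $\Theta$ stay constant, and the limiting projector has rank $1+p-(N-1)$. ∎
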